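\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,parskip,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Deterministic Convex Optimization Requires\\ Quadratic Memory or Nearly Quadratically Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cutting plane methods minimize a $1$-Lipschitz convex function over the $d$-dimensional unit ball to accuracy $\eps=1/\poly(d)$ with $\tilde O(d)$ first-order queries and $O(d^2\log(1/\eps))$ bits of memory. We prove that a deterministic algorithm which saves a sufficiently large \emph{constant factor} in memory must make $\Omega(d^2/\log^2d)$ queries. The best previous bounds were $\tilde\Omega(d^{4/3})$ for nearly quadratic memory and $\tilde\Omega(d^{8/5})$ for nearly linear memory.

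The same proof gives an unconditional lower bound on running time. Every deterministic multitape Turing machine or Boolean straight-line program for this problem takes $\Omega(d^3/\log^2d)$ time, however many queries it makes. This is tight up to polylogarithmic factors.
\end{abstract}

\section{Introduction}

Consider minimizing a $1$-Lipschitz convex function $f$ over the unit ball of $\R^d$, given an oracle that returns the value and a subgradient of $f$ at any point of the ball. At high accuracy $\eps$ the optimal number of queries is $\Theta(d\log(1/\eps))$ \cite{NY83}. The cutting plane methods that attain it keep a $d\times d$ matrix and work with all of it after every query. They therefore use quadratic memory and cubic time \cite{Vai89,LSW15,JLSW20}.

Woodworth and Srebro \cite{WS19} asked whether this overhead can be avoided. Since time lower bounds seemed out of reach, they posed the question for memory. Marsden, Sharan, Sidford and Valiant \cite{MSSV22} proved the first tradeoff between memory and queries, and described what an ideal version of their argument would achieve. The algorithm would need to see $\Omega(d)$ informative subgradients, and each one would cost $\Omega(d)$ queries spent relearning a matrix. They also singled out time lower bounds for cutting plane methods as an example of a question that appears much harder. Later work improved their tradeoff (Table~\ref{tab}), but every bound remained polynomially short of $d^2$, even for linear memory.

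We reach this ideal for deterministic algorithms, up to logarithmic factors, and we do so for all memory sizes up to a constant fraction of what cutting plane methods use.

\begin{theorem}\label{thm:memory}
There is an absolute constant $c>0$ such that the following holds for all large $d$ and all $\eps\le d^{-20}$. Any deterministic algorithm that finds an $\eps$-optimal point of every $1$-Lipschitz convex function on the unit ball either uses more than $c\,d^2\log_2(1/\eps)$ bits of memory or makes $\Omega(d^2/\log^2d)$ first-order queries.
\end{theorem}

Vaidya's method can be run deterministically with $O(d^2\log(1/\eps))$ bits and $O(d\log(1/\eps))$ queries \cite{BZJ23b}. So the memory threshold in Theorem~\ref{thm:memory} is sharp up to the constant. At polynomial accuracy, crossing it multiplies the query complexity by $\tilde\Omega(d)$.

\begin{table}[h]
\centering
\begin{tabular}{lllcc}
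\toprule
Reference & Algorithms & Queries & $M\approx d$ & $M\approx d^2$\\
\midrule
\cite{MSSV22} & randomized & $d^{8/3}/M^{4/3}$ & $d^{4/3}$ & --\\
\cite{BZJ23a} & deterministic & $d^{5/3}/M^{1/3}$ & $d^{4/3}$ & $d$\\
\cite{CP23} & randomized & $d^{4/3}/M^{1/6}$ & $d^{7/6}$ & $d$\\
\cite{MNS26} & randomized & $d^2/M^{1/2}$ & $d^{3/2}$ & $d$\\
\cite{MNS26} & deterministic & $\min\{d^{8/5},d^{8/3}/M^{2/3}\}$ & $d^{8/5}$ & $d^{4/3}$\\
Theorem~\ref{thm:memory} & deterministic & $d^2$ & $d^2$ & $d^2$\\
\bottomrule
\end{tabular}
\caption{Query lower bounds with $M$ bits of memory, ignoring $d^{o(1)}$ factors. The bound of \cite{CP23} needs quasipolynomially small $\eps$.}
\label{tab}
\end{table}

Our proof does not need the algorithm to forget anything. It only needs the algorithm to be unable to \emph{consult} much of what it knows in a short stretch of time. This lets us address running time directly.

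\begin{theorem}\label{thm:time}
Let $\eps=d^{-20}$. Any deterministic multitape oracle Turing machine that finds an $\eps$-optimal point of every $1$-Lipschitz convex function on the unit ball makes $\Omega(d^3/\log^2d)$ moves. Any Boolean straight-line program with oracle calls that does so has $\Omega(d^3/\log^2d)$ gates. Conversely, there is a deterministic multitape machine for the problem that makes $d^3\polylog(d)$ moves.
\end{theorem}

The oracle's own computation is free here, and the query lower bound alone gives only $\tilde\Omega(d^2)$ time. Theorem~\ref{thm:time} shows that in these models no use of batching or fast matrix multiplication makes deterministic convex optimization truly subcubic.

Both theorems concern deterministic algorithms. We do not prove them for randomized algorithms facing a function fixed in advance, and Theorem~\ref{thm:time} does not cover machines with random access to individual words.

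\subsection{Technical Overview and Contributions}

We keep the architecture of \cite{MSSV22}. A steep barrier hides the rest of the function unless the query is close to a random subspace. Behind the barrier, random ``Nemirovski vectors'' $v_1,\dots,v_N$ are revealed one at a time. We call the period in which $v_t$ is current a \emph{phase}. The goal is to have $\tilde\Omega(d)$ phases that each last $\tilde\Omega(d)$ queries.

These two requirements conflict for the Nemirovski function $\max_t(-\ip{v_t}{x}-t\delta)$. An algorithm with $kd$ bits can store about $k$ vectors of the subspace, and so obtain correlation $\sqrt{k/d}$ with $v_t$ at no cost. The offset $\delta$ must exceed this correlation. But the total offset $N\delta$ must stay below the optimality gap $1/\sqrt N$. We use three ideas to remove the conflict.

\paragraph{Curvature in place of large offsets.}
The oracle creates a separate affine piece for each query that passes the barrier. The piece is a tangent plane of a paraboloid with curvature $\mu$, tilted by a vector $u$ close to $v_t$. At an earlier query at distance $\rho$, the tangent plane lies $\mu\rho^2/2$ below the paraboloid. If $u$ has correlation $\theta$ with the direction to that query, then the tilt adds $\theta\rho$. So an offset of order $\theta^2/\mu$ keeps the new piece hidden there. We can afford $\mu\approx\sqrt N$ and $\delta\approx N^{-3/2}$, which tolerates $\theta\approx1/\sqrt N$.

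\paragraph{Repairing the Nemirovski vector.}
The algorithm can easily produce correlations larger than $1/\sqrt N$. When it does, the oracle does not move on to the next phase. It projects the offending direction out of $u$ and continues. The phase ends only once $u$ has lost a constant fraction of its correlation with $v_t$. At that point the removed directions combine into a vector that is near the hidden subspace and has \emph{constant} correlation with $v_t$. Thus the offsets are tiny, yet each phase is as hard to finish as if they were constant.

\paragraph{A game with a table.}
The new pieces depend on past queries. An algorithm can therefore write data into the function and read it back later. We do not try to prevent this. Instead we analyze a game in which the player has free use of a large table.

\begin{definition}[Informal version of the Table Game]\label{def:informal}
The player sees an $n\times n$ Gaussian matrix $G$. She prepares a message of $c\,n^2\log(1/\eps)$ bits and a table of $\poly(n)$ entries, each as large as a vector. She then receives a random unit vector $v$ and may pick any $c\,n/\log n$ entries. From these entries, the message and $v$, she must produce a vector $s$ that has constant correlation with $v$, together with an accurate estimate of $Gs$.
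\end{definition}

There are only $e^{O(cn)}$ ways to pick the entries. So a successful player has one fixed choice that works for an $e^{-O(cn)}$ fraction of all $v$. Even such a small fraction of the sphere contains $\Omega(n)$ robustly independent directions, and knowing $G$ on all of them takes more bits than she has.

The first idea also has a consequence that involves no memory constraint. Deterministic algorithms making $\poly(d)$ queries per round need $\Omega(\min\{\eps^{-2},d/\log d\})$ rounds, so parallelism gives them almost no speedup (Appendix~\ref{app:parallel}).

\subsection{Related Work}

\paragraph{Memory-query tradeoffs.}
Our barrier, and the plan of reducing each phase to a game about a random matrix, come from \cite{MSSV22}. Blanchard, Zhang and Jaillet \cite{BZJ23a} were the first to choose the Nemirovski vectors adaptively against a deterministic algorithm. Chen and Peng \cite{CP23} introduced the correlated version of the game, of which the Table Game is a variant.

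The closest work is by Menart, Nikolov and Shamir \cite{MNS26}. They analyze the correlated game tightly, and they showed the first polynomial jump in query complexity below quadratic memory. Their deterministic bound picks each Nemirovski vector orthogonal to a subspace that the algorithm has memorized, and keeps it fixed during the phase. Much larger lower bounds are known for the feasibility problem \cite{Bla24,YB26}. Those do not imply bounds for minimization, where all answers must fit one convex function.

\paragraph{Resisting oracles.}
Our paraboloid plays the role of the wall that Bubeck, Jiang, Lee, Li and Sidford \cite{BJLLS19} added to Nemirovski's function \cite{Nem94}. A version of that wall is used in the randomized bound of \cite{MNS26}. Fitting the function separately around each query of a deterministic algorithm is familiar from nonsmooth nonconvex optimization \cite{JKLSZ23}. Our repair step is the classical Kaczmarz projection.

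\paragraph{Time lower bounds.}
Jiang, Lee, Song and Wong \cite{JLSW20} conjectured that cubic time is necessary for the feasibility problem, and pointed to online matrix-vector multiplication as evidence. We know of no earlier unconditional time lower bound for convex minimization that is polynomially larger than $d^2$. Fixing one set of table entries by averaging is a standard step in data structure lower bounds \cite{MNSW98,PTW10}, and has been applied to matrix-vector products \cite{CGL15,CKL18}. Our use of the limited movement of tape heads follows classical arguments for online computation \cite{PFM74}.

\subsection{Future Work}

The main remaining question is whether Theorem~\ref{thm:memory} holds for randomized algorithms. Our oracle is unlikely to settle it, because randomized algorithms beat the parallel bound that the same idea gives. Other open questions are whether linear memory forces more than $d^2$ queries, and whether our bounds hold for smooth functions.

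\section{Setup and Overview of Results}\label{sec:setup}

Norms are Euclidean for vectors and spectral for matrices unless marked otherwise, and $\log$ is the natural logarithm. A point $x$ of the unit ball is $\eps$-optimal if $f(x)\le\eps+\min_{\norm{y}\le1}f(y)$. A first-order oracle maps each $x$ in the ball to $f(x)$ and a subgradient at $x$. We treat the output of an algorithm as its last query.

\begin{definition}[Algorithm with a store]\label{def:store}
A deterministic algorithm has an unbounded array of \emph{blocks} of $B$ bits each, initially zero. In each \emph{step} it queries the oracle, reads one block, writes one block, or idles. It is an \emph{$M$-bit algorithm} if each action is a function of the step number and an $M$-bit state. The next state may be any function of the step number, the state, and the answer or block just received.
\end{definition}

Without reads and writes this is the model of \cite{WS19,MSSV22}. Our proof uses only the following weaker property.

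\begin{definition}[Local algorithm]\label{def:local}
An algorithm is \emph{$(M,N)$-local} if for every step number $\tau$ there is a string $\sigma_\tau\in\{0,1\}^M$, determined by the oracle's answers before step $\tau$, with the following property. The action at each step $\tau'\in\{\tau,\dots,\tau+N-1\}$ is a fixed function of $\tau$, $\tau'$, $\sigma_\tau$, and the answers and blocks received in steps $\tau,\dots,\tau'-1$.
\end{definition}

An $M$-bit algorithm is $(M,N)$-local for every $N$.

\paragraph{Machine models.}
In Theorem~\ref{thm:time} a query is a vector of binary fixed-point numbers, written with at least $d$ and at most $d^2$ symbols in total. A Turing machine has a constant number of one-dimensional tapes. One of them is a query tape with $d^2$ cells. An oracle call erases this tape and replaces the contents of an answer tape, resetting both heads. A straight-line program is a fixed list of instructions, which may depend arbitrarily on $d$. Each instruction is either a Boolean gate applied to any two earlier bits, or an oracle call whose argument consists of distinct gates evaluated since the previous call. Our hard functions have dyadic coefficients with $O(\log d)$ bits, so answers can be exact. The lower bound also holds if they are rounded.

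\subsection{Proof Strategy}

Let $n=\lfloor d/2\rfloor$ and write $x=(p,q)$ with $p,q\in\R^n$, ignoring one coordinate if $d$ is odd. The hard function is a maximum of affine \emph{pieces}. The barrier pieces force $q\approx Gp$ for a random matrix $G$. All other pieces depend only on $p$, and a resisting oracle creates them as the algorithm runs.

We prove three things about this oracle. Its answers agree with the final function. Every query it answers is far from optimal. Finally, a local algorithm needs at least $N$ steps for each of its $N$ phases.

\subsection{Proof Components}

From now on $d$ is large, $\eps\le d^{-20}$ and $L=\log_2(1/\eps)$. For a small absolute constant $c_0>0$, set
\begin{equation}\label{eq:params}
N=\Big\lfloor\frac{c_0d}{\log d}\Big\rfloor,\qquad
\gamma=\frac1{2\sqrt N},\qquad
\mu=\frac1{16\gamma},\qquad
\delta=\frac{\gamma}{8N},\qquad
\zeta=\frac{\gamma}{8N^2}.
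\end{equation}
Here $\delta$ is the offset per phase and $\zeta\ge d^{-3}$ is the offset per query. Let $\Lambda$ be the power of two in $[\eps^{-1/2},2\eps^{-1/2})$, so that $\Lambda\ge d^{10}$. To \emph{round} a vector, matrix or affine function is to round each coefficient toward zero to a multiple of $1/\Lambda$.

Let $G\in\R^{n\times n}$ have independent $\mathcal N(0,1/(9n))$ entries, and let $A$ be $G$ rounded. Independently, let $v_1,\dots,v_N$ be a uniformly random orthonormal sequence in $\R^n$. Let $P_t$ be the orthogonal projection onto $\spn(v_1,\dots,v_{t-1})^\perp$.

The \emph{barrier pieces} are the $2n$ functions $\pm\Lambda(q-Ap)_i-1$. A query is \emph{admissible} if all of them are at most $d$ there, that is, if $\norm{q-Ap}_\infty\le(d+1)/\Lambda$.

\begin{definition}[The resisting oracle]\label{def:oracle}
If $\norm{G}>1$, the oracle aborts. Otherwise it starts its list of pieces with the barrier pieces, sets $t=1$, $u=v_1$ and $j=0$, and creates \emph{record} $0$ as $(p_0,q_0,\lambda_0)=(0,0,0)$. It handles a query $x$ as follows.
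\begin{enumerate}
\item If $x$ is not admissible, go to line 5.
\item Increase $j$ by one, and let $(p_j,q_j)$ be $x$ rounded.
\item Call record $i<j$ \emph{violated} if
\begin{equation}\label{eq:violated}
\ip{u}{p_j-p_i}>\frac{t\delta+j\zeta-\lambda_i}{2}+\frac\mu4\norm{P_t(p_j-p_i)}^2 .
\end{equation}
While some record is violated, take the largest such $i$ and do the following.
\begin{enumerate}
\item \emph{Repair:} with $b=P_t(p_j-p_i)$ and $\alpha=\ip{u}{b}/\norm{b}^2$, replace $u$ by $u-\alpha b$.
\item If now $\ip{u}{v_t}<3/4$, then \emph{phase $t$ ends}. Abort if $t=N$. Otherwise increase $t$ by one and set $u=v_t$.
\end{enumerate}
\item Set $\lambda_j=t\delta+j\zeta$ and create record $j$ as $(p_j,q_j,\lambda_j)$. Append to the list the rounded version $\bar\ell_j$ of
\begin{equation}\label{eq:piece}
\ell_j(p)=\frac\mu2\norm{P_tp_j}^2+\ip{\mu P_tp_j-u}{p-p_j}-\lambda_j .
\end{equation}
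\item Find the first piece in the list that is maximal at $x$. Return its value at $x$ and its gradient, both divided by $2\Lambda$.
\end{enumerate}
\end{definition}

A repair is an orthogonal projection within the range of $P_t$. So $P_tu=u$ and $\norm{u}\le1$ at all times. In particular the left side of \eqref{eq:violated} equals $\ip{u}{b}$. The right side is positive, so $b\ne0$. Lemma~\ref{lem:repairs} below shows that the loop terminates.

We run the oracle against the first $N^2$ steps of the algorithm. If it does not abort, let $F$ be the maximum of all pieces in the final list, and let $f=F/(2\Lambda)$. Equip $f$ with the oracle that uses the first maximal piece of the final list. The next theorem is proved in Section~\ref{sec:function}.

\begin{theorem}\label{thm:function}
Fix any deterministic algorithm. With probability at least $1-1/d$, either the resisting oracle aborts or all of the following hold.
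\begin{enumerate}
\item \textbf{Regularity:} $f$ is convex and $1$-Lipschitz.
\item \textbf{Consistency:} every answer given is the answer of the oracle for $f$.
\item \textbf{Suboptimality:} no query is $\eps$-optimal for $f$.
\end{enumerate}
\end{theorem}

We use the following standard concentration bounds; see for example \cite{Ver18}.

\begin{fact}\label{fact}
(a) If $w$ is uniform on the unit sphere of an $m$-dimensional subspace and $z$ is fixed, then $\Pr[|\ip{z}{w}|>\theta\norm{z}]\le2e^{-m\theta^2/2}$.

(b) There is an absolute constant $a\in(0,1]$ such that the following holds for large $n$. If $m\ge n/2$ and $\Pi$ is a fixed orthogonal projection of rank at most $n/2048$, then $\Pr[\norm{\Pi w}>1/16]\le e^{-an}$.

(c) $\Pr[\norm{G}>1]\le2e^{-n/2}$.
\end{fact}

\subsection{Main Results}

\begin{theorem}[Lower bound for local algorithms]\label{thm:main}
Fix $K\ge1$, and let $d$ be sufficiently large in terms of $K$. Let $\eps\le d^{-20}$, $M\le10^{-7}d^2L$ and $B\le KdL$. For every $(M,N)$-local algorithm with $B$-bit blocks, there are a $1$-Lipschitz convex function and a first-order oracle for it such that no query in the first $N^2$ steps is $\eps$-optimal. The function is a maximum of at most $d^2$ affine functions with $O(L)$-bit dyadic coefficients.
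\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
An $M$-bit algorithm without a store is $(M,N)$-local, and each of its steps is a query. By Theorem~\ref{thm:main} it needs more than $N^2=\Omega(d^2/\log^2d)$ of them.
\end{proof}

More generally, give the algorithm a cache of $10^{-7}d^2L$ bits and unlimited external storage, which it accesses one vector at a time. Then its queries and vector transfers together number $\Omega(d^2/\log^2d)$. At polynomial accuracy, Proposition~\ref{prop:upper} matches this up to logarithmic factors with a cache that holds only $O(1)$ vectors.

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Here $L=20\log_2d$. So any $M=O(d^2)$ satisfies the hypothesis of Theorem~\ref{thm:main} for large $d$.

View a Turing machine as an algorithm that takes a query step at each oracle call and an idle step after every $d$ moves. A query takes at least $d$ moves to write, so $T$ moves give at most $2T/d$ steps. Any $N$ consecutive steps span at most $Nd$ moves. Let $\sigma_\tau$ consist of the control state, the move count modulo $d$, the query tape with its head position, and the cells within distance $Nd$ of every other head. This is $O(d^2)$ bits. Together with the oracle's answers it determines the next $N$ steps. So the machine is $(O(d^2),N)$-local, and Theorem~\ref{thm:main} gives $2T/d>N^2$.

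For a straight-line program, take an idle step after every $d$ gates. The instructions in $N$ consecutive steps read at most $2Nd+d^2$ bits that were defined before these steps. Which bits they read depends only on $\tau$. Let $\sigma_\tau$ be their values. Again the number $T$ of gates satisfies $2T/d>N^2$.

The upper bound is Proposition~\ref{prop:upper}.
\end{proof}

\section{Proof of the Main Theorem}

We first show that finishing a phase quickly wins the Table Game. We then state our bound for that game and deduce Theorem~\ref{thm:main}.

\subsection{The Table Game}

\begin{definition}[Table Game]\label{def:game}
The parameters are integers $M'$, $B'$ and $h$, and an orthogonal projection $P$ on $\R^n$ of rank at least $n/2$. The player first fixes a measurable \emph{decoder}. It maps a message, a sequence of at most $h$ table entries and a unit vector to a pair $(s,r)\in\R^n\times\R^n$. The game then proceeds as follows.
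\begin{enumerate}
\item She sees $G$ and chooses an $M'$-bit message and a table of at most $d^2$ entries, each of $B'$ bits.
\item A unit vector $v$ is drawn uniformly from the range of $P$, independently of $G$.
\item Knowing both $G$ and $v$, she chooses a sequence of at most $h$ entries of her table. The decoder is applied to the message, this sequence and $v$.
\end{enumerate}
She wins if the resulting pair satisfies
\begin{equation}\label{eq:win}
\norm{Ps}\le2,\qquad\ip{v}{s}\ge\tfrac14,\qquad\norm{Gs-r}_\infty\le\eps^{1/4}.
\end{equation}
\end{definition}

Fix a phase $t$. Call a piece or record \emph{old} if it was created before the phase began. The barrier pieces and record $0$ are always old.

\begin{lemma}\label{lem:repairs}
A phase contains finitely many repairs, and at most $256N$ of them use old records. The coefficients $\alpha$ of all its repairs are positive and sum to at most $2/\zeta$.
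\end{lemma}

\begin{proof}
Consider a repair and let $\Delta=t\delta+j\zeta-\lambda_i$. We always have $\Delta\ge\zeta$, and $\Delta\ge\delta$ if record $i$ is old. By \eqref{eq:violated} and the AM--GM inequality, the repair lowers $\norm{u}^2$ by
\[
\alpha\ip{u}{b}=\frac{\ip{u}{b}^2}{\norm{b}^2}\ge\frac{(\Delta/2+\mu\norm{b}^2/4)^2}{\norm{b}^2}\ge\frac{\mu\Delta}{2}.
\]
These decrements sum to at most $1$ over the phase. Since $\mu\delta/2=1/(256N)$, this proves the first two claims. The last claim follows because $\ip{u}{b}\ge\zeta/2$.
\end{proof}

\begin{lemma}\label{lem:pair}
Suppose phase $t$ ends. Summing over its repairs, define
\[
s=\sum\alpha\,(p_j-p_i),\qquad r=\sum\alpha\,(q_j-q_i).
\]
Then $(s,r)$ satisfies \eqref{eq:win} with $P=P_t$ and $v=v_t$.
\end{lemma}

\begin{proof}
Let $u$ be the vector after the last repair. Then $P_ts=v_t-u$. Hence $\norm{P_ts}\le2$ and $\ip{v_t}{s}=1-\ip{v_t}{u}>1/4$.

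Every point $(p_i,q_i)$ that appears in the sums is zero or a rounded admissible query. Since $\norm{G}\le1$, admissibility and the rounding errors in $q$, $p$ and $A$ give
\[
\norm{q_i-Gp_i}_\infty\le\frac{(d+1)+1+\sqrt n+\sqrt n}{\Lambda}\le\frac{2d}{\Lambda}.
\]
By Lemma~\ref{lem:repairs}, $\norm{Gs-r}_\infty\le(2/\zeta)(4d/\Lambda)\le8d^4\sqrt\eps\le\eps^{1/4}$.
\end{proof}

Let $\tau_1=1$, and let $\tau_{t+1}$ be the step during which phase $t$ ends. Call phase $t$ \emph{short} if it ends during one of the steps $\tau_t,\dots,\tau_t+N-1$.

\begin{lemma}[A short phase wins the game]\label{lem:reduction}
Under the hypotheses of Theorem~\ref{thm:main}, fix $t$ and condition on $v_1,\dots,v_{t-1}$. Consider the Table Game with
\[
P=P_t,\qquad M'=M+O(\log d),\qquad B'=\lceil(K+3)dL\rceil,\qquad h=258N .
\]
There is a strategy whose winning probability is at least the probability that phase $t$ is short.
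\end{lemma}

\begin{proof}
Everything that happens before phase $t$ begins is determined by $G$ and the fixed vectors $v_1,\dots,v_{t-1}$. The player simulates the interaction up to that moment, and gives up if the phase never begins. The vector $v$ of the game will serve as $v_t$; it has the correct conditional distribution.

\emph{Message and table.} The message consists of $\tau_t$, the string $\sigma_{\tau_t}$ of Definition~\ref{def:local}, and the number of old records. The table contains:
\begin{itemize}
\item every old piece;
\item every old record $i$, given by $p_i$, $q_i$, the index $i$ and the phase that created it;
\item the current contents of every block written so far, and the zero block;
\item a separator symbol.
\end{itemize}
There are at most $2n+3N^2+3\le d^2$ entries. A piece or record takes at most $3dL$ bits, so each entry fits in $B'$ bits together with a tag for its type.

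\emph{The sequence.} Given $v$, the player continues the simulation, and gives up unless the phase is short. She goes through the steps of the phase in order. For a read, she lists the contents that the block had when the phase began. For a query $x$, she first lists the first old piece that is maximal at $x$ among the old pieces. She then lists, in order, the old records used by the repairs of phase $t$ for this query, and then a separator. There are at most $N$ steps, so by Lemma~\ref{lem:repairs} the sequence has length at most $2N+256N$.

\emph{The decoder.} The decoder knows the algorithm, $t$ and $P_t$, none of which depends on $G$. It replays the phase from step $\tau_t$, starting with $u=v$. By locality it can compute the algorithm's next action as long as it has supplied the correct answers and blocks so far. It supplies them as follows.
\begin{itemize}
\item For a read, it uses the latest write to that block in the replay if there is one. Otherwise it uses the listed contents.
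\item For a query $x$, it evaluates the listed piece at $x$. All pieces other than the barrier pieces are at most $d$ on the unit ball (Lemma~\ref{lem:pieces}). So $x$ is admissible exactly when this value is at most $d$. This decides line 1, and line 2 needs only $x$.
\item In line 3 the records created in this phase have the largest indices, and the decoder knows them. If one is violated, it repairs with the latest such record. If none is, the next entry of the sequence is either the old record that the oracle used or the separator that ends the loop.
\item Line 4 uses only known data. In line 5 the decoder compares the listed old piece with the pieces it has created itself.
\end{itemize}
For $t\ge2$ the phase begins in the middle of line 3 at step $\tau_t$. The oracle's state at that moment is exactly what it would be after lines 1 and 2 had the same query arrived in phase $t$. So the replay is also correct at its first step.

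The decoder thus sees every repair of the phase and detects its end. It outputs the pair of Lemma~\ref{lem:pair}, which wins.
\end{proof}

\subsection{Analyzing the Table Game}

Section~\ref{sec:game} proves the following bound, by the counting argument outlined after Definition~\ref{def:informal}. Here $a$ is the constant of Fact~\ref{fact}(b).

\begin{theorem}\label{thm:game}
Let $d$ be large. If $1\le h\le an/(6\log d)$ and $M'+hB'\le10^{-6}d^2L$, then every strategy wins the Table Game with probability at most $d^{-2}$.
\end{theorem}

\subsection{Putting things together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The parameters in Lemma~\ref{lem:reduction} satisfy the hypotheses of Theorem~\ref{thm:game}. Indeed, $258N\le an/(6\log d)$ if $c_0$ is small, and $hB'=O(Kd^2L/\log d)$. So each phase is short with probability at most $d^{-2}$.

By Fact~\ref{fact}(c) and a union bound, with probability at least $1-2e^{-n/2}-Nd^{-2}-1/d>0$ we have that $\norm{G}\le1$, no phase is short, and the conclusion of Theorem~\ref{thm:function} holds. Fix such $G$ and $v_1,\dots,v_N$.

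Every phase that ends has $\tau_{t+1}\ge\tau_t+N$. So phase $N$ does not end within $N^2$ steps, and the oracle does not abort. By consistency and determinism, the algorithm takes the same first $N^2$ steps when run on $f$. None of its queries in these steps is $\eps$-optimal. Finally, $f$ has at most $2n+N^2\le d^2$ pieces, and their coefficients are multiples of $1/(2\Lambda^2)$ of absolute value at most $1$.
\end{proof}

\section{The Resisting Oracle Defines a Hard Convex Function}\label{sec:function}

We now prove Theorem~\ref{thm:function}. Write $t(j)$ and $u_j$ for the values of $t$ and $u$ when record $j\ge1$ is created. No record is violated at that moment, so
\begin{equation}\label{eq:safe}
\ip{u_j}{p_j-p_i}\le\frac{\lambda_j-\lambda_i}{2}+\frac\mu4\norm{P_{t(j)}(p_j-p_i)}^2\qquad\text{for all }0\le i<j.
\end{equation}
We also have $\ip{u_j}{v_{t(j)}}\ge3/4$ and $0<\lambda_j\le N\delta+N^2\zeta=\gamma/4$. Completing the square in \eqref{eq:piece} gives
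\begin{equation}\label{eq:square}
\ell_j(p)=\frac\mu2\norm{P_{t(j)}p}^2-\frac\mu2\norm{P_{t(j)}(p_j-p)}^2+\ip{u_j}{p_j-p}-\lambda_j .
\end{equation}

\begin{lemma}\label{lem:pieces}
Let $x=(p,q)$ be in the unit ball, and let $p'$ be $p$ rounded. Then $\bar\ell_j(x)\le d$, and $\bar\ell_j(x)$ is within $\zeta/8$ of both $\ell_j(p)$ and $\ell_j(p')$.
\end{lemma}

\begin{proof}
The gradient of $\ell_j$ has norm at most $\mu+1\le\sqrt d$. Rounding the function changes its value by at most $(\sqrt n+1)/\Lambda$. Rounding the point changes it by at most $\sqrt{dn}/\Lambda$. The sum is at most $2d/\Lambda\le\zeta/8$. By \eqref{eq:square}, $\ell_j(p)\le\mu/2+2$, so $\bar\ell_j(x)\le d$.
\end{proof}

\begin{lemma}\label{lem:consistent}
At each query point, every piece created later is strictly below the maximum that was found in line 5.
\end{lemma}

\begin{proof}
If the query $x$ was not admissible, then that maximum exceeded $d$, and we apply Lemma~\ref{lem:pieces}. Otherwise $x$ created some record $i$. Let $j>i$. By \eqref{eq:square} and \eqref{eq:safe},
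\[
\ell_j(p_i)\le\frac\mu2\norm{P_{t(j)}p_i}^2-\frac{\lambda_i+\lambda_j}{2}
\le\frac\mu2\norm{P_{t(i)}p_i}^2-\lambda_i-\frac\zeta2=\ell_i(p_i)-\frac\zeta2 .
\]
The second inequality uses $t(j)\ge t(i)$ and $\lambda_j\ge\lambda_i+\zeta$. Lemma~\ref{lem:pieces} now gives $\bar\ell_j(x)\le\bar\ell_i(x)-\zeta/4$. The piece $\bar\ell_i$ was in the list when $x$ was answered.
\end{proof}

Next we exhibit a point where all pieces are small. Let
\[
p^*=\gamma\sum_{t=1}^Nv_t,\qquad x^*=(p^*,Ap^*).
\]
We have $\norm{p^*}=1/2$. If $\norm{G}\le1$, then $\norm{A}\le1+n/\Lambda$, so $x^*$ lies in the unit ball.

\begin{lemma}\label{lem:optimum}
With probability at least $1-1/d$, every record $j\ge1$ satisfies $\ell_j(p^*)\le-3\gamma/8$.
\end{lemma}

\begin{proof}
Fix $j$ and $t$, and let $w_t=\sum_{i>t}v_i$. The variables $G,v_1,\dots,v_t$ determine whether record $j$ is created in phase $t$, and if so they determine $p_j$ and $u_j$. Given these variables, $w_t$ has norm at most $\sqrt N$. Unless it is zero, its direction is uniform in a subspace of dimension at least $n/2$. By Fact~\ref{fact}(a), the bounds
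\begin{equation}\label{eq:future}
|\ip{P_tp_j}{w_t}|\le\tfrac18\norm{P_tp_j},\qquad|\ip{u_j}{w_t}|\le\tfrac18
\end{equation}
fail with probability at most $4e^{-n/(256N)}$. This is at most $d^{-4}$ when $c_0$ is small. There are at most $N^3$ pairs $(j,t)$. So with probability at least $1-1/d$, \eqref{eq:future} holds for every record $j$ with $t=t(j)$.

Assume this, and let $\rho=\norm{P_tp_j}$. Both $P_tp_j$ and $u_j$ are orthogonal to $v_1,\dots,v_{t-1}$. Therefore
\[
\ip{P_tp_j}{p^*}\le\gamma(\rho+\rho/8)\le2\gamma\rho,\qquad
\ip{u_j}{p^*}\ge\gamma\big(\tfrac34-\tfrac18\big)=\tfrac58\gamma .
\]
Inequality \eqref{eq:safe} with $i=0$ gives $\ip{u_j}{p_j}\le\lambda_j/2+\mu\rho^2/4$. Substituting into \eqref{eq:piece},
\begin{align*}
\ell_j(p^*)&=\mu\ip{P_tp_j}{p^*}-\frac\mu2\rho^2-\ip{u_j}{p^*}+\ip{u_j}{p_j}-\lambda_j\\
&\le2\mu\gamma\rho-\frac\mu4\rho^2-\frac58\gamma\;\le\;4\mu\gamma^2-\frac58\gamma\;=\;-\frac38\gamma .\qedhere
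\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:function}]
Suppose that the oracle does not abort and that the event of Lemma~\ref{lem:optimum} holds. Rows of $A$ have norm at most $1$, so every piece has a gradient of norm at most $2\Lambda$. This gives regularity. By Lemma~\ref{lem:consistent}, appending pieces never changes the first maximal piece at an earlier query. This gives consistency.

The barrier pieces equal $-1$ at $x^*$, so $F(x^*)\le-3\gamma/8+\zeta/8$. A query that is not admissible has $F(x)>d$. A query that creates record $j$ has
\[
F(x)\ge\bar\ell_j(x)\ge\ell_j(p_j)-\zeta/8\ge-\gamma/4-\zeta/8 .
\]
In both cases $F(x)-F(x^*)\ge\gamma/8-\zeta/4\ge\gamma/10$. Hence
\[
f(x)-f(x^*)\ge\frac{\gamma}{20\Lambda}\ge\frac{\gamma\sqrt\eps}{40}>\eps,
\]
because $\gamma\ge1/(2\sqrt d)$ and $\sqrt\eps\le d^{-10}$.
\end{proof}

\section{Lower Bound for the Table Game}\label{sec:game}

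Let $k=\lfloor n/2048\rfloor$. We first treat a player who knows nothing about $G$. She is very unlikely to succeed on even an exponentially small fraction of the vectors $v$.

\begin{lemma}\label{lem:fixed}
Fix a measurable map $D:v\mapsto(s,r)$. Call $G$ \emph{good} for $D$ if $D(v)$ satisfies \eqref{eq:win} with probability at least $2e^{-an}$ over $v$. Then $\Pr[G\text{ is good for }D]\le\eps^{kn/8}$.
\end{lemma}

\begin{proof}
Draw independent copies $v^{(1)},\dots,v^{(k)}$ of $v$, and let $(s_l,r_l)=D(v^{(l)})$. Let $\Pi_l$ be the orthogonal projection onto $\spn(Ps_1,\dots,Ps_{l-1})$. Let $\mathcal E$ be the event that, for every $l$, the pair $(s_l,r_l)$ satisfies \eqref{eq:win} for $v^{(l)}$ and $\norm{\Pi_lv^{(l)}}\le1/16$. We bound $\Pr[\mathcal E]$ from both sides.

First fix a good $G$. The projection $\Pi_l$ is determined by the earlier copies of $v$. By Fact~\ref{fact}(b), the two conditions for index $l$ hold with conditional probability at least $2e^{-an}-e^{-an}$. Therefore
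\begin{equation}\label{eq:lower}
\Pr[\mathcal E]\ge e^{-akn}\,\Pr[G\text{ is good}].
\end{equation}

Now fix the vectors $v^{(l)}$ instead, which fixes all the pairs $(s_l,r_l)$. If $\mathcal E$ is possible for some $G$, then
\[
\norm{(I-\Pi_l)Ps_l}\ge\ip{v^{(l)}}{Ps_l}-\ip{\Pi_lv^{(l)}}{Ps_l}\ge\frac14-\frac2{16}=\frac18 .
\]
Since $P$ is a contraction, $s_l$ is at distance at least $1/8$ from $\spn(s_1,\dots,s_{l-1})$.

Let $g$ be a row of $G$. Conditioned on $\ip{g}{s_1},\dots,\ip{g}{s_{l-1}}$, the variable $\ip{g}{s_l}$ is Gaussian with standard deviation at least $1/(24\sqrt n)$. So it lies within $\eps^{1/4}$ of the corresponding entry of $r_l$ with probability at most $24\sqrt n\,\eps^{1/4}$. The $n$ rows are independent, so
\begin{equation}\label{eq:upper}
\Pr[\mathcal E]\le\big(24\sqrt n\,\eps^{1/4}\big)^{kn}.
\end{equation}
Combine \eqref{eq:lower} and \eqref{eq:upper}, and use $24e^a\sqrt n\le\eps^{-1/8}$.
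\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Fixing a message and a sequence of entries turns the decoder into a map $D$ as in Lemma~\ref{lem:fixed}. Over all messages and all sequences of at most $h$ strings of $B'$ bits, we obtain at most $2^{M'+hB'+1}$ maps. This family does not depend on $G$.

For large $d$ we have $kn/8\ge10^{-5}d^2$. So the probability that $G$ is good for some map in the family is at most
\[
2^{1+10^{-6}d^2L}\cdot2^{-10^{-5}d^2L}\le\tfrac12d^{-2}.
\]
Suppose $G$ is good for none of them, and fix the player's message and table. At most $(d^2+1)^h\le d^{3h}\le e^{an/2}$ sequences can be formed from this table. Each of them wins with probability less than $2e^{-an}$ over $v$. So the probability that any of them wins is at most $2e^{-an/2}\le\frac12d^{-2}$.
\end{proof}

\appendix

\section{A Matching Deterministic Algorithm}\label{app:upper}

Methods with about $d^2$ operations per query are known \cite{LSW15,JLSW20}; see also \cite{QW26}. We claim no new rate here. To show that our bounds are tight we need a deterministic method that works with few bits, so we include a short one. It combines online Newton steps \cite{HAK07} with a determinant argument in the style of Atkinson and Vaidya \cite{AV95}. The notation in each appendix is independent of the rest of the paper.

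\begin{proposition}\label{prop:upper}
Let $\eps\le1/2$, and suppose values and subgradients are returned with error at most $\eps/100$. A deterministic algorithm finds an $\eps$-optimal point with $O(d\log(d/\eps))$ queries. With a state and blocks of $O(d\log(d/\eps))$ bits, it takes $O(d^2\log^2(d/\eps))$ steps. On a multitape Turing machine it makes $d^3\polylog(d/\eps)$ moves.
\end{proposition}

\begin{proof}
Let $x^\circ$ be $(1-\eps/4)$ times a minimizer. The \emph{cut} at a point $y$ is the returned subgradient $g$ if $\norm{y}\le1$, and $g=y$ otherwise. Unless $y$ is an $(\eps/2)$-optimal point of the ball, $g\neq0$ and $\ip{g}{y-x^\circ}\ge\eps\norm{g}/10$. We show that this can happen only $O(d\log(d/\eps))$ times in a row. It then suffices to run for the corresponding amount of time and output the query with the smallest returned value.

\emph{The method.} Keep affine functions $r_1,\dots,r_m$ with gradients $a_1,\dots,a_m$, starting from $m=0$. Let
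\[
Q(x)=\tfrac12\norm{x}^2+\tfrac12\sum_i(1-r_i(x))^2 .
\]
Let $z$ be the minimizer of $Q$, let $H=I+\sum_ia_ia_i^\top$ be its Hessian, and let $\Psi=Q(z)-m/2$. Repeat the following.
\begin{itemize}
\item \emph{Shrink.} If some $\rho=r_i(z)$ is at least $0.6$, multiply $r_i$ by $(1-\rho)/\rho$.
\item \emph{Add.} Otherwise take the cut $g$ at $z$ and add $r(x)=w\ip{g}{z-x}$. Choose $w>0$ so that $\alpha=w\sqrt{g^\top H^{-1}g}$ lies in $[0.05,0.1]$.
\end{itemize}

\emph{Convergence.} An addition moves $z$ by $H^{-1}a/(1+\alpha^2)$, where $a=-wg$. This changes each $r_i(z)$ by at most $0.1$, and it lowers $\Psi$ by $\alpha^2/(2+2\alpha^2)<0.006$. A shrink leaves $\nabla Q(z)=0$, so it does not move $z$. It changes $r_i(z)$ to $1-\rho$ and raises $\Psi$ by $\rho-1/2>0.09$. In particular $r_i(z)\le3/4$ always, and all scaling factors are positive. Hence $r_i(x^\circ)\ge\eps\norm{a_i}/10$.

Let $\beta_i=1-r_i(z)\ge1/4$. Optimality of $z$ says that $z=\sum_i\beta_ia_i$, so
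\begin{equation}\label{eq:dual}
0\le\sum_i\beta_ir_i(x^\circ)=\sum_i\beta_ir_i(z)+\ip{z}{x^\circ-z}\le\frac{m+1}{4}.
\end{equation}
The upper bound in \eqref{eq:dual} gives $\sum_i\norm{a_i}\le20m/\eps$. The lower bound gives
\[
\Psi=\tfrac12\norm{z}^2-\sum_i\beta_ir_i(z)-\tfrac12\sum_ir_i(z)^2\le\tfrac12\norm{z}^2+\ip{z}{x^\circ-z}\le\tfrac12 .
\]
Since $\Psi$ starts at $0$, there have been at most $6+m/15$ shrinks. For $m\ge14$, at least $m/2$ of the functions have therefore never been shrunk.

Starting from $I$, add the terms $a_ia_i^\top$ of these functions in order. Each partial sum is dominated by the matrix $H$ that was current when the next of these functions was created. So each term multiplies the determinant by at least $1+0.05^2$. Thus $1.0025^{m/2}\le(1+(20m/\eps)^2)^d$, which gives $m=O(d\log(d/\eps))$.

\emph{Precision.} Store each $r_i$ as a triple $(w_i,g_i,y_i)$ of dyadic data with $b$ bits after the binary point, where $y_i$ is the computed approximation of $z$ at which the cut was taken. Let $Q$, $H$ and $z$ refer to the exact quantities that these data define. Then $r_i(x^\circ)\ge\eps\norm{a_i}/10$ holds exactly.

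The bounds above give $\norm{z}^2\le m+1$ and $\norm{H}\le\poly(d/\eps)$. The weights $w_i$ and their inverses are also at most $\poly(d/\eps)$, because a function is shrunk only when $r_i(z)>1/2$.

Maintain a matrix $W\approx H^{-1}$ by applying the Sherman--Morrison formula after each operation and then rounding to $b$ bits. The exact update preserves $W^{-1}-H$. The rounding changes $W^{-1}$ by $O(d\,2^{-b}\norm{H}^2)$. So these errors only add up. By induction over the operations, some $b=O(\log(d/\eps))$ makes the errors in $z$, $\rho$ and $\alpha$ smaller than any prescribed inverse polynomial in $d/\eps$. The same then holds for the total movement of $z$ caused by inexact shrinks. The constants $0.006$, $0.09$ and $3/4$ leave room for these errors.

\emph{Cost.} There are $O(d\log(d/\eps))$ operations. Each makes $O(1)$ sequential passes over the $d$ rows of $W$ and the $m$ triples, and does $O(d)$ arithmetic operations on $O(b)$-bit numbers for each of them. This gives both bounds.
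\end{proof}

\section{Deterministic Parallel Algorithms}\label{app:parallel}

Suppose all queries of a round are made before any of them is answered. Then no repairs are needed, and a cone can replace the paraboloid.

\begin{theorem}\label{thm:parallel}
There is an absolute constant $c>0$ such that the following holds for $d\ge2$. Suppose a deterministic algorithm with unlimited memory makes at most $Q$ queries per round, and $1\le N\le c\min\{\eps^{-2},d/\log(dQ)\}$. Then for some $1$-Lipschitz convex function, no query in the first $N$ rounds is $\eps$-optimal.
\end{theorem}

At $\eps=d^{-1/2}$ and $Q=\poly(d)$ this gives $\Omega(d/\log d)$ rounds. Randomized algorithms need only $\tilde O(d^{1/3}\eps^{-2/3})=\tilde O(d^{2/3})$ rounds there \cite{BJLLS19}.

\begin{proof}
Let $v_1,\dots,v_N$ be a uniformly random orthonormal sequence in $\R^d$, and let $P_t$ project onto $\spn(v_1,\dots,v_{t-1})^\perp$. Set $\kappa_t=2-t/N$, $\eta=1/(6\sqrt N)$ and $x^*=N^{-1/2}\sum_tv_t$.

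For each query $y$ of round $t$, let $\hat y=P_ty/\norm{P_ty}$, or $\hat y=0$ if $P_ty=0$. Append the linear piece with gradient
\[
g_y=\big(\kappa_t+\ip{v_t}{\hat y}\big)\hat y-v_t .
\]
Then answer each query of the round with the first maximal piece so far. We have $\norm{g_y}\le3$ and $\ip{g_y}{y}=\kappa_t\norm{P_ty}\ge0$.

\emph{Consistency.} Let $x$ be a query from a round $s<t$. We claim that $\ip{g_y}{x}\le\kappa_s\norm{P_tx}$, which is at most $\kappa_s\norm{P_sx}=\ip{g_x}{x}$. The claim is clear if $\hat y=0$ or $P_tx=0$. Otherwise write $P_tx/\norm{P_tx}=\hat y\cos\theta+e\sin\theta$, where $e$ is a unit vector orthogonal to $\hat y$. If $|\ip{v_t}{e}|\le\eta$, then
\[
\frac{\ip{g_y}{x}}{\norm{P_tx}}=\kappa_t\cos\theta-\ip{v_t}{e}\sin\theta\le\sqrt{\kappa_t^2+\eta^2}\le\kappa_t+\frac{\eta^2}{2}\le\kappa_s .
\]

\emph{Optimal value.} If $|\ip{\hat y}{x^*}|\le\eta$, then $\ip{g_y}{x^*}\le3\eta-1/\sqrt N=-1/(2\sqrt N)$.

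The vectors $\hat y$ and $e$ are determined by $v_1,\dots,v_{t-1}$. By Fact~\ref{fact}(a), each of the at most $(NQ)^2$ conditions that we used fails with probability at most $2e^{-d/(144N)}$. For small $c$, some choice of $v_1,\dots,v_N$ satisfies them all.

For that choice, let $f$ be the maximum of all the pieces, and divide $f$ and all the answers by $3$. Then $f$ is convex, $1$-Lipschitz and consistent with every answer. It is nonnegative at every query, while $f(x^*)\le-1/(6\sqrt N)<-\eps$.
\end{proof}

\end{document}
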